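# Sharp Bias and Over-relaxation for Client-only Gibbs Sampling over a Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of $n$ clients wants to sample from $\exp(-\sum_{i=1}^n f_i(x))$ on $\mathbb R^d$, and client $i$ knows only $f_i$. Yuan et al. (2025) run a blocked Gibbs sampler on an augmented distribution with coupling parameter $\eta$. For $\beta$-smooth potentials with condition number $\kappa$ and a common minimizer, on a graph with spectral gap $\gamma$, they obtain a total variation bias of order $\sqrt{n\kappa\beta d\eta/\gamma}$ and $\tilde O(n^2\kappa^2d/(\gamma\epsilon^2))$ iterations. We show that the bias is $O(\eta\beta\sqrt d\,\Lambda)$, where $\Lambda\le n/\gamma$ is an explicit function of the effective resistances and of $\min\{\kappa,d\}$. With two further terms, the bound holds without strong convexity, differentiability or a common minimizer. On every network, the coefficient of $\eta$ is optimal up to a universal constant. This determines the worst-case complexity of the Gibbs sampler as $\epsilon\to0$. We then go below that complexity. In the smooth setting, an over-relaxed local update with the same communication needs $\tilde O(\kappa d^{1/4}\sqrt{\Lambda/\epsilon})$ iterations from a cold start.

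## 1 Introduction

This paper concerns sampling from

$$\pi(x)\propto\exp\Big(-\sum_{i=1}^n f_i(x)\Big),\qquad x\in\mathbb R^d,\tag{1}$$

when each potential is held by a different client and clients talk only to their neighbors. Bayesian posteriors take this form when the data are spread over devices with no server.

Yuan et al. (2025) give each client a copy $x_i$ of the variable and sample from

$$\hat\pi_\eta(x_1,\dots,x_n)\propto\exp\Big(-\sum_{i=1}^n f_i(x_i)-\sum_{i<j}\frac{\sigma_{ij}}{2\eta}|x_i-x_j|^2\Big),\tag{2}$$

where the $\sigma_{ij}$ are edge weights. On a bipartite graph, blocked Gibbs sampling from (2) needs only messages between neighbors. The price is that the law $\bar\pi_\eta$ of the average $\frac1n\sum_i x_i$ differs from $\pi$. Their main result, Theorem 5.4 of that paper, assumes that the $f_i$ are $\alpha$-strongly convex and $\beta$-smooth with a common minimizer. For small $\eta$, it and the resulting iteration count for accuracy $\epsilon$ read

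$$\mathrm{TV}(\bar\pi_\eta,\pi)=O\Big(\sqrt{\frac{n\kappa\beta d\,\eta}{\gamma}}\Big),\qquad K=\tilde O\Big(\frac{n^2\kappa^2d}{\gamma\epsilon^2}\Big),\tag{3}$$

where $\kappa=\beta/\alpha$ and $\gamma$ is the spectral gap. They leave open whether the dependence on $n$ is tight.

We show that the bias is governed by effective resistances rather than by the spectral gap. Our contributions are as follows.

- **Bias.** Under the assumptions of (3), the bias is $O(\eta\beta\sqrt d\,\Lambda)$ with $\Lambda\le n/\gamma$ (Theorem 5.4). Up to a constant, this is at most the square of the earlier bound divided by $\kappa\sqrt d$. The theorem also covers convex potentials with a nonsmooth Lipschitz part and different minimizers. It applies to a single client's own sample as well as to the average.
- **Sharpness.** For the average, the coefficient of $\eta$ is attained up to a universal constant on every weighted graph (Theorem 5.5). We also obtain matching upper and lower iteration bounds for the Gibbs sampler as $\epsilon\to0$. In the setting of (3), it needs $\tilde O(\kappa\sqrt d\,\Lambda/\epsilon)$ iterations (Proposition 5.6).
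- **A faster sampler.** Replacing each conditional draw by a local over-relaxed move preserves (2) exactly and reduces the count to $\tilde O(\kappa d^{1/4}\sqrt{\Lambda/\epsilon})$ (Theorem 5.3 and Proposition 5.6). On a path, this changes $n^4\kappa^2d/\epsilon^2$ into $n\kappa d^{1/4}/\sqrt\epsilon$.

## 2 Related works

**Bias of augmented distributions.** Vono et al. (2020; 2022) study the server-client model, in which every copy is tied to one central variable. Their total variation bounds are of order $\eta$, with a coefficient linear in $d$, for smooth potentials under convexity and centering conditions. For Lipschitz potentials they are of order $\sqrt\eta$. Vono et al. (2020) also give a pointwise first-order expansion for one potential. Yuan et al. (2023) introduce the network model (2) and prove an $\eta\sqrt d$ bound for two nodes when one potential is quadratic. For general networks, (3) is the best bound we know of.

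**Fully distributed MCMC.** Decentralized Langevin methods have Wasserstein guarantees stated through spectral quantities of the network (Gürbüzbalaban et al., 2021; 2024). Islam & Zhu (2026) treat constrained targets. These methods do not preserve (2).

**Over-relaxation.** Over-relaxed Gibbs sampling goes back to Adler (1981) and Neal (1998), and its Gaussian theory parallels that of iterative linear solvers (Fox & Parker, 2017). Recent accelerations of proximal and Gibbs samplers include Yuan et al. (2026) and *Accelerated Gibbs* (2027). Our local move is a Hamiltonian trajectory (Duane et al., 1987). Its analysis adapts the quadratic Lyapunov functions used for underdamped Langevin dynamics (Cheng et al., 2018).

**Centralized samplers.** With access to the full gradient, better dependence on $\epsilon$ or $d$ is known (Chen et al., 2026; Yuan et al., 2026; OpenAI, 2026). A network can simulate these methods by aggregating every gradient at a root, which then acts as a server. We do not claim to improve on such simulations, and our lower bounds do not apply to them.

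## 3 Preliminaries

### 3.1 Problem setting

There are $n\ge2$ clients. In one iteration, each client makes one local update and sends one vector to its neighbors. As in Yuan et al. (2025), local updates are exact and we count iterations.

The output is $\sum_i w_ix_i$ for a fixed $w\in\mathbb R^n$ with $\sum_iw_i=1$, and $\bar\pi_\eta$ denotes its law under (2). The choice $w=\mathbf 1/n$ gives the average. The choice $w=e_j$ gives the sample of client $j$ and needs no final averaging.

### 3.2 Notation

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell_1$ norm. For random quantities,

$$\|Y\|=(\mathbf E|Y|^2)^{1/2},\qquad \operatorname{dev}(Y)=\mathbf E|Y-\mathbf EY|.$$

The seminorm $\operatorname{dev}$ is at most the standard deviation. Matrices of size $n\times n$ act blockwise on $X=(x_1,\dots,x_n)$. We put $\mathbf 1y=(y,\dots,y)$ and $F(X)=\sum_if_i(x_i)$. The symbols $\lesssim,\gtrsim,\asymp$ hide only universal constants, and $\partial_\theta$ is a directional derivative.

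### 3.3 Sampling background

If $U$ is smooth and strongly convex, the inequality of Brascamp & Lieb (1976) states that, under the law proportional to $e^{-U}$,

$$\operatorname{Var}\varphi\le\mathbf E\langle\nabla\varphi,(\nabla^2U)^{-1}\nabla\varphi\rangle.\tag{4}$$

A $\lambda$-strongly log-concave law $\nu$ has covariance at most $I/\lambda$ and $\lambda$-strongly log-concave marginals (Saumard & Wellner, 2014). It satisfies Talagrand's inequality $W_2^2(\mu,\nu)\le\frac2\lambda\mathrm{KL}(\mu\|\nu)$ (Otto & Villani, 2000). We also use Pinsker's inequality and the bound

$$\mathrm{TV}(\mu^{\otimes d},\nu^{\otimes d})\gtrsim\min\{1,\sqrt d\,\mathrm{TV}(\mu,\nu)\},\tag{5}$$

which holds for all probability measures (Kontorovich, 2025).

Call a function *regular* if it is smooth and its derivatives of each order at least two are bounded. Under a regular strongly convex potential, we integrate only smooth functions whose derivatives grow polynomially. Integration by parts and differentiation under the integral are then justified.

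A vector-valued map $v$ is *$c$-Lipschitz relative to $U$* if $|\partial_\theta v|^2\le c^2\partial_\theta^2U$ everywhere and for all $\theta$.

**Lemma 3.1.** *Let $U$ be smooth and strongly convex. Let $v,v'$ have finite moments and be $c$- and $c'$-Lipschitz relative to $U$.*

*(i) $\operatorname{Cov}(v)\preceq c^2I$ and $\operatorname{dev}\langle v,v'\rangle\le c\|v'\|+c'\|v\|$.*

*(ii) Let $U=U(y,\omega)$ also be regular, and let $\bar U(\omega)=-\log\int e^{-U}dy$. Then $\bar v=\mathbf E[v\mid\omega]$ is $c$-Lipschitz relative to $\bar U$.*

*Proof.* For (i), apply (4) to linear functionals of $v$ and to $\langle v,v'\rangle$. The latter satisfies $|\partial_\theta\langle v,v'\rangle|\le(c|v'|+c'|v|)(\partial_\theta^2U)^{1/2}$.

For (ii), we adapt Brascamp and Lieb's proof that marginals are log-concave. Fix a direction $\theta$ in $\omega$ and a vector $\lambda$. Put $\varphi=\langle\lambda,v\rangle$ and $\psi=\partial_\theta U+\varphi$. For each direction $\Theta=(e,\theta)$, the hypothesis gives $\partial_\Theta^2U+2\partial_\Theta\varphi+c^2|\lambda|^2\ge0$. Minimizing over $e$ yields

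$$\partial_\theta^2U+2\partial_\theta\varphi+c^2|\lambda|^2\ge\langle\nabla_y\psi,(\nabla_y^2U)^{-1}\nabla_y\psi\rangle.$$

Differentiate under the integral and apply (4) conditionally on $\omega$:

$$\partial_\theta^2\bar U+2\langle\lambda,\partial_\theta\bar v\rangle=\mathbf E[\partial_\theta^2U+2\partial_\theta\varphi\mid\omega]-\operatorname{Var}(\psi\mid\omega)+\operatorname{Var}(\varphi\mid\omega)\ge-c^2|\lambda|^2.$$

Optimizing over $\lambda$ gives the claim. $\square$

## 4 Analysis of Composite Potentials

The rate at which $\bar\pi_\eta$ moves with $\eta$ depends on how much the Laplacians $\Delta f_i$ fluctuate. The Laplacian of a smooth convex function can be as large as $\beta d$, so a bound of order $\sqrt d$ requires concentration. We first prove it for one composite potential, with no assumption on the size of third derivatives.

**Assumption 4.1.** The potential $U(y,z)=U_0+U_1$, with $y\in\mathbb R^d$, is strongly convex. Both $U_0$ and $U_1$ are regular and convex, with $\nabla_y^2U_0\preceq b^2I$ and $|\nabla_yU_1|\le\Gamma b$.

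**Theorem 4.2.** *Under Assumption 4.1, let $v(y,z)\in\mathbb R^d$ be $c$-Lipschitz relative to $U$, and let its Jacobian $\nabla_yv$ have operator norm at most $\ell$. Then, under the law proportional to $e^{-U}$,*

$$\operatorname{dev}(\operatorname{div}_yv)\le8cb(\sqrt d+\Gamma)+2\ell\sqrt d\,(1+\Gamma).$$

*Proof.* We may assume $\mathbf Ev=0$, so $\|v\|\le c\sqrt d$. As in the proximal sampler (Lee et al., 2021), adjoin a noisy copy $y'$ of $y$ through $\tilde U=U+\frac{b^2}2|y-y'|^2$. This does not change the law of $(y,z)$. Let bars denote conditional expectations given $\omega=(z,y')$, and put

$$a=\nabla_yU_0+b^2(y-y'),\qquad q=\nabla_yU_1,\qquad\tilde v=v-\bar v,\qquad Z=\langle\tilde v,a+q\rangle-\operatorname{div}_y\tilde v.$$

Then

$$\operatorname{div}_yv=\langle v,a\rangle-\langle\bar v,\bar a\rangle-\langle\bar v,a-\bar a\rangle+\langle\tilde v,q\rangle-Z.\tag{6}$$

The function $\tilde U-U_1$ is convex, with $y$-Hessian at most $2b^2I$. By Cauchy–Schwarz for its Hessian, $a$ is $\sqrt2b$-Lipschitz relative to $\tilde U$. Since $\mathbf Ea=-\mathbf Eq$, we get $\|a\|\le b(\sqrt{2d}+\Gamma)$.

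By Lemma 3.1, each of the first two terms of (6) has deviation at most $cb(2\sqrt{2d}+\Gamma)$. Also $\operatorname{Cov}(a\mid\omega)\preceq2b^2I$, so the third term has norm at most $cb\sqrt{2d}$. Together these three contribute at most $8cb(\sqrt d+\Gamma)$.

Given $\omega$, the law of $y$ is $b^2$-strongly log-concave, so (4) gives $\|\tilde v\|\le\ell\sqrt d/b$. The fourth term therefore has norm at most $\Gamma\ell\sqrt d$.

For the last term, note that $a+q=\nabla_y\tilde U$. Integrating by parts in $y$ once and twice gives the classical identities

$$\mathbf E[Z\varphi]=\mathbf E\langle\tilde v,\nabla_y\varphi\rangle,\qquad\mathbf EZ^2=\mathbf E\big[\langle\tilde v,\nabla_y^2\tilde U\,\tilde v\rangle+\operatorname{tr}((\nabla_yv)^2)\big].$$

We have no quantitative bound on $\nabla_y^2U_1$, but the first identity with $\varphi=\langle q,\tilde v\rangle$ removes it:

$$\mathbf E\langle\tilde v,\nabla_y^2U_1\tilde v\rangle=\mathbf E[Z\langle q,\tilde v\rangle]-\mathbf E\langle q,(\nabla_yv)\tilde v\rangle\le\Gamma\ell\sqrt d\,(\|Z\|+\ell).$$

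Hence $\|Z\|^2\le3\ell^2d+\Gamma\ell\sqrt d(\|Z\|+\ell)$, which implies $\|Z\|\le(2+\Gamma)\ell\sqrt d$. Summing the five bounds completes the proof. $\square$

## 5 Analysis of Distributed Sampling over bipartite graphs

**Assumption 5.1.** Each $f_i=s_i+g_i$, where $s_i$ is $\alpha$-strongly convex and $\beta$-smooth, and $g_i$ is convex and $G$-Lipschitz. Here $\beta>0$, $0\le\alpha\le\beta$ and $G\ge0$. The density (1) is integrable.

**Assumption 5.2.** The weight matrix $W=(\sigma_{ij})$ is symmetric and nonnegative with zero diagonal, and its graph is connected. The degrees $D_i=\sum_j\sigma_{ij}$ are at most $1$. For statements about Algorithm 1, the graph is bipartite with parts $A$ and $B$.

Let $D=\operatorname{diag}(D_i)$, $\bar D=\frac1n\sum_iD_i$ and $L=D-W$, so that $0\preceq L\preceq2I$. The spectral gap $\gamma$ is the least positive eigenvalue of $L$, written $1-\lambda_2$ by Yuan et al. (2025). With $L^+$ the pseudoinverse, define

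$$P=I-\mathbf 1w^T,\qquad R=PL^+P^T,\qquad r_i=R_{ii},\qquad\tau=\sum_ir_i.$$

For $w=e_j$, the number $r_i$ is the effective resistance between $i$ and $j$. For the average, $R=L^+$ and $n\tau$ is the sum of all pairwise effective resistances. In general, $\tau=\operatorname{tr}L^++nw^TL^+w\ge1/2$.

Put $\kappa=\beta/\alpha\in[1,\infty]$ and $\bar\kappa=\min\{\kappa,d\}$. The network parameter in our bounds is

$$\Lambda=\max\big\{\langle r,u\rangle:\ 0\le u_i\le\sqrt{\bar\kappa},\ |u|^2\le n\big\}.\tag{7}$$

It satisfies $\tau\le\Lambda\le\min\{\sqrt{\bar\kappa}\,\tau,\sqrt n\,|r|\}\le n\max_ir_i$. For the average, $\Lambda\le n/\gamma$.

To measure disagreement between clients, let $m$ minimize $\sum_if_i$. Choose $\xi_i\in\partial f_i(m)$ with $\sum_i\xi_i=0$, and let $\zeta\ge|R\xi|$. A common minimizer allows $\zeta=0$. Finally, set $\bar G=\sqrt n\,G$ and

$$\mathcal B=\beta\sqrt d\,\Lambda+\tau\bar G\big(\sqrt{\beta d}+\bar G\big)+\zeta\big(\sqrt\beta+\bar G\big).\tag{8}$$

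The setting of (3) is $G=\zeta=0$ and $\alpha>0$.

---

**Algorithm 1** Client-only sampling with Gibbs or over-relaxed updates

Set every $x_i=x^0$. In each iteration, update all clients in $B$ in parallel, then all clients in $A$. Client $i$ forms $\mu_i=D_i^{-1}\sum_jσ_{ij}x_j$ and applies one of two rules.

**(G)** Draw $x_i$ from the density proportional to $\exp(-f_i(x)-\frac{D_i}{2\eta}|x-\mu_i|^2)$.

**(O)** With $\phi=4\sqrt{\eta\beta}$ and $T_i=2\arctan\sqrt{D_i/(2\phi)}$, solve

$$\ddot u=-(u-\mu_i)-\frac\eta{D_i}\nabla f_i(u),\qquad u(0)=x_i,\qquad\dot u(0)\sim\mathcal N\Big(0,\frac\eta{D_i}I\Big),$$

and set $x_i=u(T_i)$.

---

Rule (G) is Algorithm 2 of Yuan et al. (2025). Rule (O), used only when $G=0$, follows the Hamiltonian flow of the same conditional distribution, so it also preserves $\hat\pi_\eta$. For small $\eta$ it runs for almost half a period and nearly reflects $x_i$ about $\mu_i$.

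Let $\nu_K$ be the law of all the copies after $K$ iterations.

**Theorem 5.3** (Convergence to the augmented distribution). *Let Assumptions 5.1 and 5.2 hold with $\alpha>0$, let $K\ge1$, and let $\nu_0$ be any initial law.*

*(i) Let $\rho$ be the spectral radius of $(D+\eta\alpha I)^{-1}W$. With rule (G),*

$$\mathrm{TV}(\nu_K,\hat\pi_\eta)\le\tfrac12\sqrt{\alpha+1/\eta}\;\rho^{2K-1}W_2(\nu_0,\hat\pi_\eta),\qquad\frac1{1-\rho}\le1+\min\Big\{\frac1{\eta\alpha},\frac{\bar D}{\eta\alpha}+\frac1\gamma\Big\}.$$

*(ii) If $G=0$ and $\eta\beta\le1/16$, then with rule (O),*

$$W_2(\nu_K,\hat\pi_\eta)\le\frac1{\sqrt{\eta\beta}}\exp\Big(-\frac{K\sqrt{\eta\beta}}{144\kappa}\Big)W_2(\nu_0,\hat\pi_\eta).$$

The proof is in Appendix A.1. Our main theorem bounds the bias.

**Theorem 5.4** (Bias). *Under Assumptions 5.1 and 5.2, for every $w$ and every $\eta>0$,*

$$\mathrm{TV}(\bar\pi_\eta,\pi)\le C\eta\mathcal B,$$

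*where $C$ is a universal constant. The graph need not be bipartite, and $\alpha=0$ is allowed.*

*Proof.* We may assume $\eta\mathcal B\le1$, so $t\beta\tau\le1$ for all $t\le\eta$. Write

$$p=(\nabla s_i(x_i))_i,\qquad q=(\nabla g_i(x_i))_i,\qquad p^\circ=(\nabla s_i(m))_i,\qquad H=\sqrt{\beta d}+\bar G.$$

Then $|q|\le\bar G$ and $|\xi-p^\circ|\le\bar G$. The potential of $\hat\pi_t$ is $U_t=F+\frac1{2t}\langle X,LX\rangle$.

**Step 1: Regularization.** Convolve $s_i$ and $g_i$ with a smooth even probability density supported in a ball of radius $\delta$. Replace the smoothed $s_i$ by $(1-\delta)s_i+\delta\beta|x|^2/2$, and add a linear term, vanishing with $\delta$, that restores its gradient at $m$. The new potentials are regular and strongly convex, and they satisfy Assumption 5.1 with the same $\alpha,\beta,G$.

Each $g_i$ has increased by an amount in $[0,G\delta]$. Convexity therefore gives $\langle q-(\xi-p^\circ),X-\mathbf 1m\rangle\ge-nG\delta$. For $nG\delta\le d$, cocoercivity of $\nabla s_i$ now yields

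$$\langle\nabla F-\xi,X-\mathbf 1m\rangle\ge|p-p^\circ|^2/\beta-d.\tag{9}$$

We keep the original $m$ and $\xi$, and use (9) in place of the subgradient property.

The original $U_\eta$ and $\sum_if_i$ are convex and tend to infinity along every ray from the origin, so they are coercive. Their convex approximations converge locally uniformly, and hence eventually share a linearly growing lower bound. By dominated convergence, $\hat\pi_\eta$ and $\pi$ converge in total variation as $\delta\to0$. It thus suffices to treat the regularized potentials.

**Step 2: Differentiation in the coupling parameter.** Write $X=\mathbf 1y+z$ with $y=\sum_iw_ix_i$ and $z=PX$. The map $P$ takes $\mathbf 1^\perp$ bijectively onto $w^\perp$ and preserves the quadratic form of $L$. Therefore

$$\bar\pi_t(y)\propto\mathbf E_{z\sim\mathcal N(0,\,tR\otimes I)}\,e^{-F(\mathbf 1y+z)}.$$

The heat equation gives $\partial_t\bar\pi_t(y)=\frac12\bar\pi_t(y)(\mathbf E_t[\Psi\mid y]-\mathbf E_t\Psi)$, where

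$$\Psi=Q-\sum_ir_i\Delta f_i(x_i),\qquad Q=\langle\nabla F,R\nabla F\rangle.$$

The subscript refers to $\hat\pi_t$, and $\hat\pi_0$ is the law of $\mathbf 1y$ with $y\sim\pi$. Since $e^{-F}$ is a Schwartz function, this derivative is continuous in $L^1$ up to $t=0$. Hence

$$\mathrm{TV}(\bar\pi_\eta,\pi)\le\frac14\int_0^\eta\operatorname{dev}_t(\Psi)\,dt,\qquad\lim_{\eta\to0}\frac{\mathrm{TV}(\bar\pi_\eta,\pi)}\eta=\frac14\operatorname{dev}_0(\Psi).\tag{10}$$

Fix $0<t\le\eta$ and drop the subscript. It remains to prove $\operatorname{dev}\Psi\lesssim\mathcal B$.

**Step 3: Moments.** Let $J=\|\sum_i\nabla f_i(x_i)\|$. Integration by parts in $y$ gives

$$\mathbf E\Delta g_i=\mathbf E\Big\langle\nabla g_i,\sum_j\nabla f_j\Big\rangle\le GJ,\qquad J^2=\sum_i\mathbf E\Delta f_i\le n\beta d+nGJ.$$

Thus $J\le\sqrt nH$, and

$$\mathbf E\Delta g_i\le\bar GH,\qquad\mathbf E\Delta f_i\le H^2.\tag{11}$$

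Next let $M=\|p-p^\circ\|$. Since $\sum_i\xi_i=0$, integration by parts in $y$ gives $\mathbf E\langle\nabla F-\xi,\mathbf 1(y-m)\rangle=d$. Gaussian integration by parts in $z$, together with $R\succeq0$, gives

$$\mathbf E\langle\nabla F-\xi,z\rangle=t\sum_ir_i\mathbf E\Delta f_i-t\,\mathbf E\langle\nabla F-\xi,R\nabla F\rangle\le t\tau H^2+t\zeta(M+2\bar G).$$

Add these two relations and use (9) and $t\beta\tau\le1$. The result is $M^2\le3H^2+(\zeta/\tau)(M+2H)$, so $M\le2H+\zeta/\tau$. Because $R\preceq\tau I$,

$$\|Rp\|\le\tau M+\zeta+\tau\bar G\le3\tau H+2\zeta.$$

**Step 4: The gradient term.** The map $p$ is $\sqrt\beta$-Lipschitz relative to $U_t$, since $(\nabla^2s_i)^2\preceq\beta\nabla^2s_i$. By (4), $\operatorname{dev}\langle p,Rp\rangle\le2\sqrt\beta\|Rp\|$. Expanding $\nabla F=p+q$ gives

$$\operatorname{dev}Q\le2(\sqrt\beta+\bar G)\|Rp\|+\tau\bar G^2\lesssim\beta\sqrt d\,\tau+\tau\bar GH+\zeta(\sqrt\beta+\bar G)\le\mathcal B.\tag{12}$$

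**Step 5: The Laplacian term.** Since $\Delta g_i\ge0$, (11) gives $\operatorname{dev}(\sum_ir_i\Delta g_i)\le2\tau\bar GH$.

For $h\in\mathbb R_+^n$, put $Y_h=\sum_ih_i\Delta s_i(x_i)$, so $0\le Y_h\le\beta d|h|_1$. Let $\Gamma=\bar G/\sqrt\beta$. If $\Gamma\ge\sqrt d$, then $\operatorname{dev}Y_r\le\tau\bar G^2$ and we are done. Assume $\Gamma\le\sqrt d$.

For a nonzero $\psi\in\mathbb R^n$, use new coordinates $X=\psi\otimes y+z$ with $z\in\psi^\perp\otimes\mathbb R^d$. Put $N=\beta I+L/t$. Then $U_t$ satisfies Assumption 4.1 with Lipschitz part $\sum_ig_i$ and $b^2=\psi^TN\psi$, because $|\sum_i\psi_i\nabla g_i|\le|\psi|\bar G\le\Gamma b$. We apply Theorem 4.2 with two choices of $\psi$.

First take $\psi=\mathbf 1$ and $v=\sum_ih_i\nabla s_i(x_i)$. Then $\operatorname{div}_yv=Y_h$, and the constants are $b=\sqrt{n\beta}$, $c=\sqrt\beta|h|$ and $\ell=\beta|h|_1$. As $|h|_1\le\sqrt n|h|$,

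$$\operatorname{dev}Y_h\lesssim\beta\sqrt d\,\big(\sqrt n|h|+\Gamma|h|_1\big).\tag{13}$$

Second, if $\alpha>0$, fix $i$ and take $\psi=N^{-1}e_i/(N^{-1})_{ii}$ and $v=\nabla s_i(x_i)$. Then $\psi_i=1$, $\operatorname{div}_yv=\Delta s_i$, $\ell=\beta$ and $b^{-2}=(N^{-1})_{ii}$. For every direction $\theta$, Cauchy–Schwarz and $\nabla^2U_t\succeq N/\kappa$ give

$$|\theta_i|^2\le b^{-2}\langle\theta,N\theta\rangle\le\kappa b^{-2}\partial_\theta^2U_t.$$

We may therefore take $c=\beta\sqrt\kappa/b$, and $\operatorname{dev}\Delta s_i\lesssim\beta\sqrt d(\sqrt\kappa+\Gamma)$. When $\kappa>d$, including the case $\alpha=0$, we use $0\le\Delta s_i\le\beta d$ instead. In all cases,

$$\operatorname{dev}Y_h\lesssim\beta\sqrt d\,(\sqrt{\bar\kappa}+\Gamma)|h|_1.\tag{14}$$

Finally, $\Lambda$ is the support function at $r$ of the intersection of the cube $[-\sqrt{\bar\kappa},\sqrt{\bar\kappa}]^n$ with the ball of radius $\sqrt n$. By convex duality, $r=h+h'$ for some $h,h'$ with $\sqrt{\bar\kappa}|h|_1+\sqrt n|h'|=\Lambda$. Clipping $h_i$ to $[0,r_i]$ increases neither norm, so we may take $h,h'\ge0$. Applying (14) to $h$ and (13) to $h'$ gives

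$$\operatorname{dev}Y_r\lesssim\beta\sqrt d\,\Lambda+\tau\bar G\sqrt{\beta d}\le\mathcal B.$$

Together with (10) and (12), this proves the theorem. $\square$

No term of (8) can be reduced by more than a constant factor, on any graph.

**Theorem 5.5** (Sharpness). *Fix a graph satisfying Assumption 5.2, a dimension $d$, and parameters $\alpha,\beta,G,\zeta$ with $\beta\ge2\alpha$. Let the output be the average.*

*(i) There are potentials with these parameters for which $\lim_{\eta\to0}\mathrm{TV}(\bar\pi_\eta,\pi)/\eta\gtrsim\mathcal B$.*

*(ii) Let $\eta_*=1/(n\beta\max_ir_i)$. There are potentials with $G=\zeta=0$ such that, for every $\eta>0$,*

$$\mathrm{TV}(\bar\pi_\eta,\pi)\gtrsim\min\big\{1,\ \beta\sqrt d\,\tau\min(\eta,\eta_*)\big\}.$$

The proof is in Appendix A.2. If $n\max_ir_i\lesssim\tau$, the worst-case bias in the setting of (3) is therefore $\asymp\min\{1,\eta\beta\sqrt d\operatorname{tr}L^+\}$ for all $\eta>0$.

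We now combine the bias and convergence bounds. Here $\tilde O$ hides one logarithm of a polynomial in $n$, $d$, $\kappa$, $\mathcal B/\beta$, $1/\epsilon$ and $\beta|x^0-m|^2$.

**Proposition 5.6** (Iteration complexity). *Let Assumptions 5.1 and 5.2 hold with $\alpha>0$, and let $0<\epsilon<1$. In (i) and (ii), take $\eta=\epsilon/(2C\mathcal B)$, where the constant of Theorem 5.4 is chosen with $C\ge16$.*

*(i) With rule (G), the output is within $\epsilon$ of $\pi$ in total variation after*

$$K=\tilde O\Big(\min\Big\{\frac{\mathcal B}{\alpha\epsilon},\ \frac{\bar D\mathcal B}{\alpha\epsilon}+\frac1\gamma\Big\}\Big)\quad\text{iterations.}$$

*(ii) If $G=0$, the same accuracy is reached by $\tilde O(\kappa\sqrt{\mathcal B/(\beta\epsilon)})$ iterations of rule (O) followed by one iteration of rule (G). With a common minimizer, this is*

$$K=\tilde O\big(\kappa\,d^{1/4}\sqrt{\Lambda/\epsilon}\big).$$

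*(iii) Let $d\ge3$ and $\kappa\ge2$, and let the output be the average. For every such graph and set of parameters, there are potentials and a start with $|x^0-m|=1/\sqrt{n\alpha}$ such that the following holds for all sufficiently small $\epsilon$ and every $\eta$. If rule (G) has error at most $\epsilon$ from iteration $K$ on, then*

$$K\gtrsim\frac{\bar D\mathcal B}{\alpha\epsilon}\log\frac1\epsilon.$$

The proof is in Appendix A.3.

*Remark 5.7* (Nonsmooth potentials). Yuan et al. (2025) experiment with potentials $|x-a_i|^{3/2}$, for which they have only asymptotic convergence. Let $g_i$ be radial about $a_i$, with derivative $\frac32\min\{\sqrt s,1\}$ at radius $s$. Then Assumption 5.1 holds with $\alpha=0$, $\beta=3/4$ and $G=3/2$, so Theorem 5.4 gives a bias of order $\eta$ for this target.

## 6 Examples

We evaluate the bounds analytically in the setting of (3), on bounded-degree bipartite graphs with weights of constant order. We use $r_i\le\max_jR_{\rm eff}(i,j)$ and standard estimates of resistances and gaps (Levin & Peres, 2017). In every row, $\Lambda\asymp\tau\asymp n\max_ir_i$, both for the average and for any single client. The last three columns show the network factor in the iteration count.

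| Network | $1/\gamma$ | Bound (3), times $\kappa^2d/\epsilon^2$ | Rule (G), times $\kappa\sqrt d/\epsilon$ | Rule (O), times $\kappa d^{1/4}/\sqrt\epsilon$ |
|---|---|---|---|---|
| Path, even cycle | $n^2$ | $n^4$ | $n^2$ | $n$ |
| Perfect binary tree, square grid | $n$ | $n^3$ | $n\log n$ | $\sqrt{n\log n}$ |
| Cubic grid | $n^{2/3}$ | $n^{8/3}$ | $n$ | $\sqrt n$ |
| Expander | $1$ | $n^2$ | $n$ | $\sqrt n$ |

On a path, the factor $n$ is necessary for any method in which an end client outputs the sample. Doubling the curvature of quadratic potentials on the far half moves $\pi$ by a constant in total variation, and this information must cross half the path.

On irregular networks, $\Lambda$ can be much larger than $\tau$. For an expander with an attached path of $\sqrt n$ clients, the average has $\tau\asymp n$ and $\Lambda\asymp n\min\{\sqrt\kappa,\sqrt d,n^{1/4}\}$. So the condition number affects the worst-case bias on this network, although it does not on those in the table.

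## 7 Conclusions

We determined the optimal coefficient of $\eta$ in the bias of the client-only augmentation on every network, and with it the worst-case complexity of the Gibbs sampler for small $\epsilon$. For smooth potentials, an over-relaxed update goes below this complexity with the same messages. We do not know whether its rate is optimal. In particular, the factor $\kappa$ might be reducible to $\sqrt\kappa$. The exact bias for large $\eta$ on irregular networks also remains open.

## A Appendix

### A.1 Proof of Theorem 5.3

In both parts we couple the chain with a stationary copy, starting from an optimal $W_2$ coupling. Let $\delta$ be the difference of their states.

**Part (i).** The coupling follows the idea of Vono et al. (2022). Put $M=D+\eta\alpha I$ and $|\delta|_*^2=\langle\delta,M\delta\rangle$. Then $\rho$ is the operator norm, and the largest eigenvalue, of $M^{-1/2}WM^{-1/2}$.

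The two conditional laws at client $i$ are $(M_{ii}/\eta)$-strongly log-concave and differ by an exponential tilt $(W\delta)_i/\eta$. Their KL divergence is a Bregman divergence of the log-Laplace transform, whose Hessian is a covariance. The covariance bound and Talagrand's inequality give

$$\mathrm{KL}\le\frac{|(W\delta)_i|^2}{2\eta M_{ii}},\qquad W_2^2\le\frac{|(W\delta)_i|^2}{M_{ii}^2}.$$

Under optimal couplings, $\mathbf E|\delta|_*^2$ on the updated part is thus at most $\rho^2$ times its value on the other part. After $K-1$ iterations,

$$\mathbf E|\delta_A|_*^2\le\rho^{4K-4}(1+\eta\alpha)W_2^2(\nu_0,\hat\pi_\eta).$$

The next conditional laws on $B$ have divergence at most $\rho^2|\delta_A|_*^2/(2\eta)$. The full state after iteration $K$ is generated from the new variables on $B$ alone, so Pinsker's inequality gives the first claim.

For the second claim,

$$\frac1{1-\rho}=\max_{u\ne0}\frac{u^TMu}{u^T(L+\eta\alpha I)u}\le1+\lambda_{\max}\big(D^{1/2}(L+\eta\alpha I)^{-1}D^{1/2}\big).$$

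The inverse is bounded both by $I/(\eta\alpha)$ and by $\mathbf 1\mathbf 1^T/(n\eta\alpha)+L^+$. Since $D\preceq I$, the claim follows.

**Part (ii).** Here $\phi\le1$. Give both chains the same initial velocities. Let $\delta'$ be the difference after one iteration, and put $v=\delta'-\delta$ and $\bar\delta=(\delta+\delta')/2$.

*One client.* Fix $i$ and write $T=T_i$. Let $\mu$ be the difference of the two neighbor averages. Let $u_s$ and $h_s$ be the differences of the positions and of the gradients $\nabla f_i$ at time $s$. Variation of constants gives

$$u_s-\delta_i=(1-\cos s)(\mu-\delta_i)-\frac\eta{D_i}\int_0^s\sin(s-s')h_{s'}\,ds'.\tag{15}$$

Let $\operatorname{av}$ denote averaging over $[0,T]$ with the probability density $\sin(T-s)/(1-\cos T)$. Put $e_i=\operatorname{av}h_s$ and $\bar h^2=\operatorname{av}|h_s|^2$. Since $1-\cos T=2D_i/(D_i+2\phi)$, equation (15) at $s=T$ becomes

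$$\phi v_i+D_i(\bar\delta_i-\mu)+\eta e_i=0.\tag{16}$$

Eliminating $\mu$ from (15) gives

$$u_s-\delta_i=\frac{1-\cos s}{1-\cos T}v_i+\frac\eta{D_i}(1-\cos s)e_i-\frac\eta{D_i}\int_0^s\sin(s-s')h_{s'}\,ds'.$$

The second term has norm at most $\eta\bar h/\phi$, because $(1-\cos T)/D_i\le1/\phi$. The third term obeys the same bound:

- If $D_i\le2\phi$, then $T$ is at most a right angle, and $\sin(s-s')\le\sin(T-s')$.
- If $D_i>2\phi$, then $\sin(s-s')\le\sin(T-s')/\sin T$, and $(1-\cos T)/(D_i\sin T)=(2\phi D_i)^{-1/2}\le1/\phi$.

Since $\eta/\phi\le1/(16\beta)$, we conclude that

$$|u_s-\bar\delta_i|\le\frac{|v_i|}2+\frac{\bar h}{8\beta},\qquad\text{and hence}\qquad|u_s|^2\ge\frac{|\bar\delta_i|^2}3-\frac{|v_i|^2}4-\frac{\bar h^2}{64\beta^2}.$$

Strong convexity and cocoercivity give $\langle h_s,u_s\rangle\ge\frac\alpha4|u_s|^2+\frac3{4\beta}|h_s|^2$. Also $\frac{3\bar h|v_i|}{2\phi}\le\frac{\bar h^2}{2\beta}+\frac{9|v_i|^2}{128\eta}$. Therefore

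$$\eta\Big\langle e_i,\bar\delta_i+\frac{v_i}\phi\Big\rangle\ge\eta\operatorname{av}\langle h_s,u_s\rangle-\eta\bar h\Big(\frac{3|v_i|}{2\phi}+\frac{\bar h}{8\beta}\Big)\ge\frac{\eta\alpha}{12}|\bar\delta_i|^2-\frac14|v_i|^2.\tag{17}$$

*The network.* Let $S$ be diagonal, with entries $1$ on $A$ and $-1$ on $B$. Clients in $B$ see $\bar\delta-v/2$ at their neighbors, and clients in $A$ see $\bar\delta+v/2$. So (16) reads

$$\phi v+\tfrac12WSv+L\bar\delta+\eta e=0.\tag{18}$$

Define

$$\mathcal E(\delta)=\phi|\delta|^2+\phi^{-1}\langle\delta,L\delta\rangle,\qquad\mathcal L(\delta)=\tfrac12\mathcal E(\delta)+\tfrac14\langle\delta,DS\delta\rangle.$$

We have $\langle\delta,DS\delta\rangle=\sum_{a\in A,b\in B}\sigma_{ab}\langle\delta_a-\delta_b,\delta_a+\delta_b\rangle$. Its absolute value is at most $\sqrt2|\delta|\langle\delta,L\delta\rangle^{1/2}\le\mathcal E(\delta)$. Thus $\frac14\mathcal E\le\mathcal L\le\frac34\mathcal E$.

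Take the inner product of (18) with $\bar\delta+v/\phi$. The matrix $WS=DS-LS$ is skew-symmetric, so

$$\mathcal L(\delta')-\mathcal L(\delta)=-\langle\bar\delta,L\bar\delta\rangle+\tfrac12\langle\bar\delta,LSv\rangle-|v|^2-\eta\langle e,\bar\delta+v/\phi\rangle.$$

Since $L\preceq2I$, the cross term is at most $\frac12\langle\bar\delta,L\bar\delta\rangle+\frac14|v|^2$. With (17), this gives

$$\mathcal L(\delta)-\mathcal L(\delta')\ge\mathcal D:=\tfrac12\langle\bar\delta,L\bar\delta\rangle+\tfrac12|v|^2+\frac{\phi^2}{192\kappa}|\bar\delta|^2.$$

On the other hand,

$$\mathcal E(\delta)\le2\mathcal E(\bar\delta)+\tfrac12\mathcal E(v)\le2\mathcal E(\bar\delta)+\frac3{2\phi}|v|^2\le\frac{384\kappa}\phi\mathcal D.$$

Hence $\mathcal L(\delta')\le(1-\frac\phi{288\kappa})\mathcal L(\delta)$. Iterating, and using $\frac\phi4|\delta|^2\le\mathcal L(\delta)\le\frac9{4\phi}|\delta|^2$, proves (ii). $\square$

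### A.2 Proof of Theorem 5.5

All examples below are regular and strongly convex, so (10) applies. For the average, $R\mathbf 1=0$. Identical potentials therefore have $Q=0$ under $\hat\pi_0$, and they allow $\xi=0$.

We use the following observation repeatedly. If $Y\le a$ on one event and $Y\ge a+b$ on another, each of probability at least $p$, then $\operatorname{dev}Y\ge pb$.

**Part (ii).** Let $k=\sqrt{n\beta}$. Let every $f_i$ be the sum over coordinates of $\frac{3\beta}8x^2-\frac1{4n}\cos kx$. This function has second derivative in $[\beta/2,\beta]$. By (5), it suffices to treat $d=1$.

Let $z$ be a centered Gaussian on $\mathbf 1^\perp$ with precision $L/\eta+\frac{3\beta}4I$. Put $a=\frac1n\sum_i(1-\cos kz_i)$ and $b=\frac1n\sum_i\sin kz_i$. The ratio $\bar\pi_\eta(y)/\pi(y)$ is proportional to $\mathcal R(ky)$, where, by the symmetry $z\mapsto-z$,

$$\mathcal R(\theta)=\mathbf E\exp\Big(\frac1{4n}\sum_i[\cos(\theta+kz_i)-\cos\theta]\Big)=\mathbf E\Big[e^{-a\cos\theta/4}\cosh\frac{b\sin\theta}4\Big].$$

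We have $\mathcal R\le e^{1/2}$. For $|\theta|\le1$, shifting $\theta$ by half a period increases $\mathcal R$ by at least $2\mathbf E\sinh(a\cos\theta/4)\ge\mathbf Ea/4$. Under $\pi$, the variable $ky$ has a fixed positive continuous density. Hence

$$\mathrm{TV}(\bar\pi_\eta,\pi)=\frac{\operatorname{dev}_\pi\mathcal R(ky)}{2\,\mathbf E_\pi\mathcal R(ky)}\gtrsim\mathbf Ea=\frac1n\sum_i\big(1-e^{-n\beta\operatorname{Var}(z_i)/2}\big).$$

The right side is nondecreasing in $\eta$. For $\eta\le\eta_*$ we have $\eta\beta\le1/\tau\le\gamma$, so $\eta r_i/2\le\operatorname{Var}z_i\le\eta r_i\le1/(n\beta)$. In this range $\mathbf Ea\gtrsim\eta\beta\tau$, which proves (ii).

**Part (i).** It suffices to attain each term of (8) separately, since we may then use the example for the largest term.

*The term $\beta\sqrt d\,\Lambda$.* By (ii), we may assume $\Lambda\ge C_0\tau$ for a large universal $C_0\ge4$. Then $d\ge\bar\kappa\ge16$. Let $u$ attain (7), let $\bar u\le1$ be its mean, and put $h_i=(u_i-\bar u)/\sqrt{\bar\kappa}$. Then

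$$|h_i|\le1,\qquad\sum_ih_i=0,\qquad|h|^2\le n/\bar\kappa,\qquad\langle r,h\rangle\ge\Lambda/(2\sqrt{\bar\kappa}).$$

Write $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$. Fix a smooth compactly supported $\vartheta$ with $\vartheta(t)=t$ on $[-1,1]$. For a small universal $c_0>0$, the function

$$\Phi(t,y)=\tfrac14(t^2+|y|^2)+c_0\vartheta(t)(1-e^{-|y|^2/2})$$

has Hessian between $I/4$ and $3I/4$. With $\varrho^2=2d/(n\beta)$, set

$$f_i(t,y)=\frac{\beta t^2}{2\bar\kappa}+\beta\varrho^2\,\Phi(h_it/\varrho,\,y/\varrho).$$

These potentials are $(\beta/\bar\kappa)$-strongly convex, $\beta$-smooth and minimized at $0$. On the slab $|t|\le\varrho$, the nonquadratic parts cancel in the sum:

$$\sum_if_i=\frac{t^2}{2s^2}+\frac{n\beta}4|y|^2,\qquad\frac{n\beta}{\bar\kappa}\le s^{-2}\le\frac{3n\beta}{2\bar\kappa}.$$

In particular, $\sqrt{\bar\kappa/(3d)}\le s/\varrho\le1$. On the same slab,

$$\sum_ir_i\Delta f_i=\text{const}+c_0\beta\langle r,h\rangle\frac t\varrho\Big(d-1-\frac{|y|^2}{\varrho^2}\Big)e^{-|y|^2/(2\varrho^2)}.$$

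The $t$-marginal of $\pi$ is $(n\beta/\bar\kappa)$-strongly log-concave and is proportional to $e^{-t^2/(2s^2)}$ on the slab. Its mode is therefore $0$, and its density on $[-s,s]$ is $\gtrsim1/s$. Given such a $t$, Markov's inequality gives $|y|\le2\varrho$ with probability at least $3/4$. So the two events $\{\pm t\in[s/2,s],\ |y|\le2\varrho\}$ have probability $\gtrsim1$, and

$$\operatorname{dev}_0\Big(\sum_ir_i\Delta f_i\Big)\gtrsim\beta d\,\langle r,h\rangle\,s/\varrho\gtrsim\beta\sqrt d\,\Lambda.$$

Letting the coupling parameter tend to zero in (12) gives $\operatorname{dev}_0Q\lesssim\beta\sqrt d\,\tau$. For $C_0$ large enough, $\operatorname{dev}_0\Psi\gtrsim\beta\sqrt d\,\Lambda$.

*The nonsmooth term.* With $\Gamma=\bar G/\sqrt\beta$, this term equals $\tau\beta(\Gamma\sqrt d+\Gamma^2)$. If $\Gamma\le8$, part (ii) covers it. Otherwise, take

$$f_i(x)=\tfrac\beta2|x|^2+\tfrac1nV(\sqrt{n\beta}\,x),$$

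with $V$ convex and $\Gamma$-Lipschitz. Then $\operatorname{dev}_0\Psi=\tau\beta\operatorname{dev}(\Delta V)$, where the last deviation is under the law proportional to $e^{-|x|^2/2-V}$.

Fix a smooth convex $\chi$ with $\chi'=0$ on $(-\infty,-1]$ and $\chi'=1$ on $[1,\infty)$. Write $x^{(1)}$ for the first coordinate of $x$.

- If $\Gamma\ge\sqrt d$, let $u=\Gamma x^{(1)}$ and $V=\chi(u)-u/2$.
- If $8<\Gamma<\sqrt d$, let $\varrho\in[\sqrt d/2,\sqrt d]$ solve $(d-1)/\varrho-\varrho=\Gamma/2$. Let $u=\Gamma(|x|-\varrho)$ and $V=\chi(u)$.

In both cases $u$ has density proportional to $\exp(-\chi(u)+u/2-\psi(u))$, where $\psi$ is convex, $\psi(0)=\psi'(0)=0$, and $\psi''\le10/\Gamma^2\le1$ on $[-2,2]$. In the radial case, this uses $\psi''=\Gamma^{-2}(1+(d-1)/|x|^2)$ and $|x|\ge\sqrt d/3$. Since $e^{-\chi(u)+u/2}$ is integrable, the density is $\gtrsim1$ on $[-2,2]$.

Now $\Delta V=0$ for $u\in[-2,-1]$. In the first case, $\Delta V=\Gamma^2\chi''(u)\gtrsim\Gamma^2$ on a fixed subinterval of $[-1,1]$. In the second case, $\Delta V=\Gamma(d-1)/|x|\gtrsim\Gamma\sqrt d$ for $u\in[1,2]$. Either way, $\operatorname{dev}(\Delta V)\gtrsim\Gamma\sqrt d+\Gamma^2$.

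*The disagreement term.* Let $I$ be a set of $\lfloor n/2\rfloor$ clients, and put $u=\mathbf 1_I-\frac{|I|}n\mathbf 1$. Then $|u|^2\ge2n/9$. For an even convex $\varphi$, consider the two instances

$$f_i^\pm(x)=\frac\beta4|x|^2+1_{i\in I}\,\varphi(x^{(1)})\pm\zeta\frac{(Lu)_i}{|u|}x^{(1)}.$$

Both have $m=0$, $|R\xi|=\zeta$ and the same target. Under $\hat\pi_0$ we have $\Psi^+-\Psi^-=4\zeta|u|\varphi'(x^{(1)})$, which has mean zero. So one of the two instances satisfies $\operatorname{dev}_0\Psi\ge2\zeta|u|\,\mathbf E|\varphi'|$.

The choice $\varphi(t)=\beta t^2/4$ gives $\operatorname{dev}_0\Psi\gtrsim\zeta\sqrt\beta$. The choice $\varphi(t)=G\sqrt{t^2+\delta^2}$, with $\delta$ small, gives $\operatorname{dev}_0\Psi\gtrsim\zeta\bar G$. $\square$

### A.3 Proof of Proposition 5.6

**Parts (i) and (ii).** By Theorem 5.4, the bias is at most $\epsilon/2$. Also $\eta\beta\le1/16$, since $\mathcal B\ge\beta/2$.

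We next bound the initial distance. Under $\hat\pi_\eta$, integration by parts and strong convexity give

$$nd=\mathbf E\langle\nabla U_\eta,X-\mathbf 1m\rangle\ge\alpha\mathbf E|X-\mathbf 1m|^2+\mathbf E\big[\langle\xi,X\rangle+\langle X,LX\rangle/\eta\big].$$

Since $\xi=LR\xi$, the bracket is at least $-\frac\eta4\langle R\xi,LR\xi\rangle\ge-\eta\zeta^2/2$. Hence

$$W_2^2(\nu_0,\hat\pi_\eta)\le2n|x^0-m|^2+(2nd+\eta\zeta^2)/\alpha.$$

Part (i) now follows from Theorem 5.3(i). For part (ii), use Theorem 5.3(ii) to reduce the $W_2$ distance to $\epsilon/\sqrt{\alpha+1/\eta}$. By Theorem 5.3(i), one iteration of rule (G) then brings the total variation distance to $\hat\pi_\eta$ down to $\epsilon/2$.

**Part (iii).** Take potentials that separate over three blocks of coordinates.

- On the first $d-2$ coordinates, use the example of Theorem 5.5(i). Its value of (8) is at least $\mathcal B/3$.
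- On coordinate $d-1$, use $a_it^2/2$, with $a_i\in[\alpha,\beta]$ not all equal.
- On coordinate $d$, use $\alpha t^2/2$.

Start at $x^0=m+se_d$ with $s=1/\sqrt{n\alpha}$. The blocks evolve independently. Letting the number of iterations tend to infinity shows that $\mathrm{TV}(\bar\pi_\eta,\pi)\le\epsilon$.

On coordinate $d-1$, the stationary average is a centered Gaussian with variance $n^{-2}\mathbf 1^T(\operatorname{diag}(a)+L/\eta)^{-1}\mathbf 1$. This variance is nondecreasing in $\eta$. By Cauchy–Schwarz, it strictly exceeds the target variance $1/\sum_ia_i$ for every $\eta>0$. So every admissible $\eta$ tends to zero with $\epsilon$, and the first block then forces $\eta\lesssim\epsilon/\mathcal B$.

On coordinate $d$, conditional means are given by the nonnegative matrix $(D+\eta\alpha I)^{-1}W$. Let $u$ be its Perron vector, normalized by $\max_iu_i=1$. As $\eta\to0$ we have $u\to\mathbf 1$, so $u\ge\mathbf 1/2$ for small $\epsilon$. By induction, the vector of means after $K$ iterations lies entrywise between $s\rho^{2K}u$ and $s\mathbf 1$.

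The average is therefore Gaussian with mean $\mu\in[s\rho^{2K}/2,s]$, while the target is $\mathcal N(0,s^2)$. The event $\{t\le\mu\}$ shows that the error is at least $\mu/(5s)$, so $\rho^{2K}\le10\epsilon$. Finally, the Rayleigh quotient at $\mathbf 1$ gives $\rho\ge\bar D/(\bar D+\eta\alpha)\ge e^{-\eta\alpha/\bar D}$. Therefore

$$K\ge\frac{\bar D}{2\eta\alpha}\log\frac1{10\epsilon}\gtrsim\frac{\bar D\mathcal B}{\alpha\epsilon}\log\frac1\epsilon.\qquad\square$$
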